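# Stability and Capacity Control of ReLU Neural Networks by Spectral Path Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Path values are the natural rescaling-invariant coordinates of a ReLU network, and basis-path methods rely on recovering the network from them. The best known quantitative form of this recovery sums the changes of all paths in absolute value, and it requires corresponding weights to have equal signs. We replace that sum by the *spectral path norm*, a completely bounded norm that allows paths to cancel.

Take any two networks with the same layered architecture. We prove that, after suitable sign flips of hidden neurons, which change no path value, their outputs on the Euclidean unit ball differ by at most the spectral path distance. The constant is 1 at every width and depth. Conversely, at depth $L$ this distance is at most $15^L$ times the largest output gap obtained by deleting or flipping the same neurons in both networks. The distance and the flips come from a semidefinite program with three variables per hidden neuron.

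As an application, consider scalar networks with $m$ weights and $N$ hidden neurons, unit-bounded inputs and a bounded Lipschitz loss. Every ball of radius $\rho$ in path space has generalization error $O(\rho\sqrt{m\log L/n}+\sqrt{N/n})$ on $n$ samples, wherever it is centered.

## 1 Introduction

The weights of a ReLU network describe its function redundantly: a positive factor can be moved from the incoming to the outgoing weights of any hidden neuron. Products of weights along paths are unaffected by this operation, which has made them a basis for capacity measures and optimizers (Neyshabur, Tomioka, and Srebro 2015; Neyshabur, Salakhutdinov, and Srebro 2015).

Zheng et al. (2019) objected that the usual path norm treats exponentially many dependent quantities as if they were free. They proposed to measure only a few *basis paths*, from which the others follow by multiplication and division. Their norm has to keep the divisors away from zero, and their generalization bound still contains the factor $(4H)^{(L-1)/2}$ at width $H$ and depth $L$. Their objection leaves a basic question: *in which norm do path values control a ReLU network, once the dependency among paths is fully used?*

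One obstruction is unavoidable. The networks $\max(x,0)$ and $-\max(-x,0)$ both have a single path of value 1. In general, negating all weights into and out of a hidden neuron, which we call a *flip*, preserves the path values and may change the function.

We show that this is the only obstruction, in a quantitative sense. Write $p(w)$ for the vector of path values and $\|\cdot\|_{\rm sp}$ for the spectral path norm. For any weights $w,w'$ of the same layered architecture, there is a pattern of flips $\tau$ such that

$$
\|f_w(x)-f_{\tau w'}(x)\|_2\le \|p(w)-p(w')\|_{\rm sp}\,\|x\|_2\qquad\text{for all }x. \tag{1}
$$

No condition is placed on signs, magnitudes, width or depth. The same $\tau$ still works after the same neurons are deleted or flipped in both networks. We prove that no bound with this robustness can be smaller than (1) by more than a factor $15^L$, whatever the width.

The dependency among paths enters through one fact. Although $p(w)-p(w')$ has exponentially many entries, it passes through each neuron as just two numbers. Its norm is therefore certified by one $2\times2$ quadratic form per neuron, and the off-diagonal sign of that form tells us whether to flip the neuron.

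Finally, we use these forms to cover balls in path space, which gives a rescaling-invariant generalization bound around any reference network. We also obtain a certificate that needs no flips. In Euclidean norms, it is never worse than the spectral perturbation bound or the same-sign $\ell_1$ path bound.

### Related Work

Basis paths were constructed by Meng et al. (2019), and Stock and Gribonval (2023) studied identifiability through path values. The closest result to (1) is due to Gonon et al. (2025). For networks whose corresponding weights have equal signs, they bound the output gap by $\|p(w)-p(w')\|_1$, and they show that some control of signs is necessary. They use the $\ell_\infty$ norm on inputs and the $\ell_1$ norm on outputs, and they allow max-pooling, which we do not treat. Spectral perturbation bounds (Neyshabur, Bhojanapalli, and Srebro 2018; Long and Sedghi 2020) allow cancellation, but they are not rescaling-invariant.

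Quadratic certificates have been used for Lipschitz constants (Fazlyab et al. 2019) and for the error of a pruned or quantized network (Li, Drummond, and Duncan 2021). Kuang et al. (2026) discuss rescaled products of spectral norms. Wang, Prakriya, and Jha (2022) used Grothendieck's inequalities to analyze Lipschitz certificates of a single two-layer network.

Our norm is an instance of the completely bounded norm of Christensen and Sinclair (1987). For general tensors, it can exceed its scalar counterpart by a factor that grows with the dimension (see Arunachalam, Briët, and Palazuelos 2019). We borrow the rounding of Krivine (1979). Our sign condition is the two-point case of the Beurling–Deny criterion from the theory of Dirichlet forms. To our knowledge, inequality (1), its width-free converse for pairs of networks, and the covering bound are new.

## 2 Preliminaries

Fix $L\ge2$ and widths $h_0,\dots,h_L$. A network is a tuple $w=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{h_l\times h_{l-1}}$. It has $m=\sum_lh_lh_{l-1}$ weights and $N=h_1+\dots+h_{L-1}$ hidden neurons. The number of basis paths is $r=m-N$ (Meng et al. 2019). Unmarked norms are Euclidean for vectors and spectral for matrices.

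Call an activation *admissible* if it has the form
$$\phi(t)=a\max(t,0)+b\min(t,0),\qquad a,b\in[-1,1].$$
Given an admissible activation at each hidden neuron, put
$$f^\phi_w(x)=W_L\,\phi^{L-1}\big(W_{L-1}\cdots\phi^1(W_1x)\big).$$
We write $f_w$ when all activations are ReLU. The identity is admissible, so skip connections are included through pass-through neurons. Biases are included by adding a constant input coordinate.

The value of the path $i=(i_0,\dots,i_L)$ is $p_i(w)=\prod_{l=1}^L W_l(i_l,i_{l-1})$. For $\tau\in\{\pm1\}^N$, the network $\tau w$ is obtained by multiplying the incoming and outgoing weights of each hidden neuron $j$ by $\tau_j$. Thus $p(\tau w)=p(w)$.

The *gap* between two networks is
$$D(w,w')=\sup_\phi\ \sup_{\|x\|\le1}\|f_w^\phi(x)-f_{w'}^\phi(x)\|,$$
where both networks use the same admissible activations. We also use two smaller quantities:

- $D_{\rm relu}$ allows only $\max(t,0)$, $\min(t,0)$ and $0$. Each ReLU neuron is kept, flipped or deleted.
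- $D_{\rm lin}$ allows only linear admissible activations.

For a loss $\ell$ and an i.i.d. sample of size $n$, the generalization error of a class $\mathcal F$ is
$$\epsilon_{gen}(\mathcal F)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{k=1}^n\ell(f(x_k),y_k)-\mathbb E\,\ell(f(x),y)\Big|.$$

## 3 Spectral Path Norm

We first define the norm and express it through certificates. We then prove the stability bound, its converse and the generalization bound.

### 3.1 The Definition of Spectral Path Norm

Run $w$ and $w'$ side by side and subtract their outputs. This *joint network* has the linear maps
$$A_1x=(W_1x,W_1'x),\qquad A_l(z,z')=(W_lz,W_l'z'),\qquad A_L(z,z')=W_Lz-W_L'z',$$
where $1<l<L$. Group the coordinates by neuron, so that every hidden neuron carries two of them. Writing $A[j,k]$ for the resulting blocks, we have
$$p_i(w)-p_i(w')=A_L[i_L,i_{L-1}]\cdots A_1[i_1,i_0]. \tag{2}$$

A *certificate of value $t$* consists of a symmetric $2\times2$ matrix $Q_j$ for each hidden neuron such that
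$$A_l^\top Q^lA_l\preceq Q^{l-1},\qquad l=1,\dots,L. \tag{3}$$
Here $Q^0=tI$, $Q^L=I$, and every other $Q^l$ is block diagonal with the blocks $Q_j$ of layer $l$. Downward induction on $l$ shows that all blocks are positive semidefinite.

A certificate is *aligned* if the off-diagonal entry of every $Q_j$ is at most zero. Let $\Gamma_0(w,w')$ be the infimum of $\sqrt t$ over all certificates, and let $\Gamma(w,w')$ be the infimum over aligned ones.

**Proposition 1.** *For matrices $Z^0,\dots,Z^{L-1}\succeq0$, put $G^l=A_lZ^{l-1}A_l^\top$. Then $\Gamma(w,w')^2$ is the maximum of $\operatorname{tr}G^L$ subject to $\operatorname{tr}Z^0=1$ and*
$$Z^l[j,j]=G^l[j,j]+\mu_j\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mu_j\ge0, \tag{4}$$
*for every neuron $j$ of every hidden layer $l$. The same formula with all $\mu_j=0$ gives $\Gamma_0(w,w')^2$.*

This is semidefinite duality, and the details are in the supplement.

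**Definition 1.** The *spectral path norm* of an array $q\in\mathbb R^{h_0\times\dots\times h_L}$ is
$$\|q\|_{\rm sp}=\sup\bigg(\sum_{i_L}\Big\|\sum_{i_0,\dots,i_{L-1}}q_{i_0\dots i_L}\,U^{L-1}_{i_{L-1}}\cdots U^1_{i_1}X_{i_0}\Big\|^2\bigg)^{1/2}. \tag{5}$$
The supremum is over finite-dimensional Euclidean spaces, vectors $X_k$ with $\sum_k\|X_k\|^2\le1$, and linear maps $U_j^l$ of norm at most 1.

**Theorem 1.** *Formula (5) defines a norm with $\|q\|_\infty\le\|q\|_{\rm sp}\le\|q\|_1$. For all networks $w,w'$,*
$$\|p(w)-p(w')\|_{\rm sp}=\Gamma_0(w,w')=\min_{\tau\in\{\pm1\}^N}\Gamma(w,\tau w').$$

**Proof of Theorem 1:**

Step 1 (norm). Expression (5) is a supremum of seminorms, each of which is at most 1 on a coordinate vector. This gives the upper bound. For the lower bound, take the space $\mathbb R$ and let $X$ and $U$ be the indicators of one path.

Step 2 (certificates bound the norm). Feed the vectors $X_k$ into the joint network, and at each hidden neuron apply $U^l_j$ to both coordinates. By (2), the outputs are the vectors in (5) for $q=p(w)-p(w')$.

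For a family of vectors $V=(V_a)$, write $Q(V)=\sum_{a,b}Q_{ab}\langle V_a,V_b\rangle$. Condition (3) gives $Q^l(A_lV)\le Q^{l-1}(V)$. Since $Q_j\succeq0$, its value on a pair $(v,v')$ is a sum of terms $\|\lambda v+\lambda'v'\|^2$. Applying $U^l_j$ increases none of these terms. The squared output norm is therefore at most $Q^0(X)\le t$, so $\|q\|_{\rm sp}\le\Gamma_0$.

Step 3 (the reverse inequality). Take a maximizer in Proposition 1 with $\mu=0$. Represent each $Z^l$ as the Gram matrix of a family $V^l$, with all families in one Euclidean space. The family $A_lV^{l-1}$ has Gram matrix $G^l$. By (4), its two vectors at neuron $j$ have the same Gram matrix as the two vectors of $V^l$ at $j$. Some orthogonal map $U_j^l$ therefore sends the first pair to the second. With these maps and $X=V^0$, the squared expression in (5) equals $\operatorname{tr}G^L=\Gamma_0^2$.

Step 4 (flips). Conjugating each $Q_j$ by $\operatorname{diag}(1,\tau_j)$ is a value-preserving bijection from the certificates of $(w,w')$ to those of $(w,\tau w')$. It multiplies the off-diagonal entry of $Q_j$ by $\tau_j$. Hence every certificate becomes aligned for some $\tau$. There are finitely many $\tau$, so $\Gamma_0(w,w')=\min_\tau\Gamma(w,\tau w')$. $\Box$

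Transforming the blocks by positive diagonal matrices shows in the same way that $\Gamma$ is unchanged when either network is rescaled.

### 3.2 Stability Bound by Spectral Path Norm

Definition 1 applies one linear map to both networks at each neuron. A ReLU does something different, since it can be active in one network and inactive in the other. Aligned certificates absorb this difference at no cost.

**Theorem 2.** *For all networks $w,w'$, we have $D(w,w')\le\Gamma(w,w')$. Consequently, there is one $\tau\in\{\pm1\}^N$ such that, for all admissible activations $\phi$ and all inputs $x$,*
$$\|f_w^\phi(x)-f^\phi_{\tau w'}(x)\|\le\|p(w)-p(w')\|_{\rm sp}\,\|x\|.$$

**Proof of Theorem 2:** Take an aligned certificate of value $t$. Each block defines a nonnegative form
$$Q_j(y,y')=ay^2+by'^2-2cyy',\qquad a,b,c\ge0.$$
We claim that $Q_j(\phi(y),\phi(y'))\le Q_j(y,y')$ for every admissible $\phi$.

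If $yy'\ge0$, then $\phi$ multiplies both numbers by the same slope in $[-1,1]$, and the claim follows. If $yy'<0$, then $|\phi(s)|\le|s|$ gives
$$Q_j(\phi(y),\phi(y'))\le ay^2+by'^2+2c|y||y'|=Q_j(y,y').$$

So the activations of the joint network do not increase the forms, and by (3) neither do its linear maps. The form equals $t\|x\|^2$ at the input and $\|f_w^\phi(x)-f_{w'}^\phi(x)\|^2$ at the output. This proves $D\le\Gamma$. The second assertion follows from Theorem 1. $\Box$

The constant 1 is attained by comparing a single path of unit weights with the zero network.

### 3.3 Tightness of the Bound

The plain ReLU gap cannot control the path distance, because permuting neurons preserves the function and changes the path vector. Once both networks are subjected to the same modifications, there is a converse that does not depend on the widths.

**Theorem 3.** *Let $\kappa=\ln(1+\sqrt2)/\pi$ and $C_L=\sqrt{\pi/2}\;\kappa^{-(L-1)}<4^L$. For all networks $w,w'$,*
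$$\Gamma(w,w')\le C_L\,D(w,w'), \tag{6}$$
$$\|p(w)-p(w')\|_{\rm sp}\le C_L\,D_{\rm lin}(w,w')\le15^L\,D_{\rm relu}(w,w'). \tag{7}$$

We use the following result of Krivine (1979); see also Alon and Naor (2006). For every finite-dimensional Euclidean space, there are $\{\pm1\}$-valued random variables $\alpha_e,\beta_u$, indexed by unit vectors, such that
$$\mathbb E\,\alpha_e\beta_u=2\kappa\langle e,u\rangle. \tag{8}$$

**Proof of Theorem 3:**

Step 1 (the invariant). Take a maximizer $(Z^l)$ for $\Gamma$ in Proposition 1. We construct a random input and random admissible activations, layer by layer. The output $z^l$ of layer $l$ of the joint network will satisfy
$$\mathbb E|\langle\xi,z^l\rangle|\ge c_l\sqrt{\xi^\top Z^l\xi}\quad\text{for all }\xi,\qquad c_l=\sqrt{2/\pi}\,\kappa^l. \tag{9}$$
The activations may depend on the input. For $l=0$, take $z^0=x\sim\mathcal N(0,Z^0)$. Then (9) holds, and $\mathbb E\|x\|\le1$.

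Suppose that (9) holds at layer $l-1$, and put $c=c_{l-1}$. The preactivations then satisfy
$$\mathbb E|\langle\xi,A_lz^{l-1}\rangle|\ge c\sqrt{\xi^\top G^l\xi}. \tag{10}$$

Step 2 (one neuron). Write $Z^l$ as a Gram matrix of vectors in $\mathbb R^{2h_l}$. Fix a neuron $j$, with vectors $v,v'$ and random preactivations $y,y'$. Define
$$K=\{(\mathbb E\phi(y),\mathbb E\phi(y')):\ \phi\text{ is a random admissible activation}\},$$
where $\phi$ lives on the probability space constructed so far. The set $K$ is convex. It is also compact, since $y,y'$ are integrable and the two random slopes range over weak-* compact balls of $L^\infty$.

We claim that, for all real $\lambda,\lambda'$,
$$\max_{(k,k')\in K}(\lambda k+\lambda'k')\ge c\|\lambda v+\lambda'v'\|. \tag{11}$$

If $\lambda\lambda'\mu_j\le0$, choose the linear activation $\phi(s)=\operatorname{sign}(\lambda y+\lambda'y')\,s$. By (10) and (4), it achieves
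$$\mathbb E|\lambda y+\lambda'y'|\ge c\sqrt{\|\lambda v+\lambda'v'\|^2-2\lambda\lambda'\mu_j}\ge c\|\lambda v+\lambda'v'\|.$$

Otherwise $\lambda$ and $\lambda'$ have the same sign, and we choose $\phi(s)=\operatorname{sign}(\lambda)|s|$. The blocks $Z^l[j,j]$ and $G^l[j,j]$ have equal diagonals. By (10), this choice achieves
$$|\lambda|\,\mathbb E|y|+|\lambda'|\,\mathbb E|y'|\ge c\big(|\lambda|\|v\|+|\lambda'|\|v'\|\big)\ge c\|\lambda v+\lambda'v'\|.$$

This proves (11). By the separation theorem, $K$ contains $c(\langle v,e\rangle,\langle v',e\rangle)$ for every unit vector $e$.

Step 3 (one layer). Choose orthonormal vectors $e_1,e_2$ whose span contains $v$ and $v'$. Two vectors suffice at any width, which is where the dependency among paths is used. Step 2 gives random activations $\phi_1,\phi_2$ with
$$\mathbb E\phi_k(y)=c\langle v,e_k\rangle,\qquad\mathbb E\phi_k(y')=c\langle v',e_k\rangle.$$
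Take one copy of the variables in (8) for the whole layer, independent of everything so far. Give neuron $j$ the admissible activation
$$\phi=\tfrac12(\alpha_{e_1}\phi_1+\alpha_{e_2}\phi_2).$$
For every unit vector $u$, independence gives
$$\mathbb E[\phi(y)\beta_u]=c\kappa\sum_{k=1}^2\langle v,e_k\rangle\langle e_k,u\rangle=c\kappa\langle v,u\rangle,$$
and the same holds for $y'$ and $v'$.

Do this at every neuron, and let $(V_a)$ be the Gram vectors of $Z^l$. Then
$$\mathbb E|\langle\xi,z^l\rangle|\ge\mathbb E[\langle\xi,z^l\rangle\beta_u]=c\kappa\Big\langle\sum_a\xi_aV_a,\,u\Big\rangle.$$
Maximizing over $u$ proves (9) at layer $l$.

Step 4 (the output). Let $g=A_Lz^{L-1}=f_w^\phi(x)-f_{w'}^\phi(x)$. By (9), each coordinate satisfies $\mathbb E|g_k|\ge c_{L-1}\sqrt{G^L_{kk}}$. Jensen's inequality gives
$$\mathbb E\|g\|\ge\big\|(\mathbb E|g_k|)_k\big\|\ge c_{L-1}\sqrt{\operatorname{tr}G^L}=\Gamma/C_L.$$
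At every sample point, homogeneity gives $\|g\|\le D\|x\|$. Since $\mathbb E\|x\|\le1$, inequality (6) follows.

If we start instead from a maximizer for $\Gamma_0$, then all $\mu_j$ vanish and only the first case of Step 2 occurs. We can then restrict $K$, and the whole construction, to linear activations. With Theorem 1, this proves the first inequality in (7).

Step 5 (returning to ReLU). Let $D_l$ be the largest gap when hidden layers $1,\dots,l$ use the activations allowed in $D_{\rm relu}$ and the later layers use linear ones. Thus $D_0=D_{\rm lin}$ and $D_{L-1}=D_{\rm relu}$.

In a configuration counted by $D_{l-1}$, the output difference is a linear function of the output of layer $l$. By convexity, we may assume that the slopes of this layer are $+1$ on a set $S$ and $-1$ on its complement. The layer map is then a signed sum of four maps. Each of them applies $\max(\cdot,0)$ or $\min(\cdot,0)$ on $S$ or on its complement, and deletes the other neurons.

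Hence $D_{l-1}\le4D_l$, and so $D_{\rm lin}\le4^{L-1}D_{\rm relu}$. Finally, $4^{L-1}C_L<15^L$. $\Box$

Some exponential factor is necessary. Take $w'=0$, and let $w$ consist of $k$ consecutive copies of the three layers
$$\begin{pmatrix}1\\1\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\begin{pmatrix}1&1\end{pmatrix}.$$
Each copy amplifies a scalar by at most 2. In (5), it amplifies a vector by $2\sqrt2$: make the first two signals orthogonal, and make the next two parallel. The ratio $\|p(w)\|_{\rm sp}/D(w,0)$ is therefore at least $2^{L/6}$.

### 3.4 Generalization Error Bound by Spectral Path Norm

For a reference network $w_0$ chosen independently of the sample and a radius $\rho>0$, let
$$\mathcal B=\{w:\|p(w)-p(w_0)\|_{\rm sp}<\rho\}.$$

**Theorem 4.** *(a) For $0<\varepsilon\le\rho$, there are at most $(5L\rho/\varepsilon)^{4m}$ networks such that every $w\in\mathcal B$ is within spectral path distance $\varepsilon$ of one of them.*

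*(b) Suppose that $h_L=1$, that $\|x\|\le1$ almost surely, and that $\ell$ takes values in $[0,1]$ and is 1-Lipschitz in its first argument. Fix admissible activations $\phi$, and let $\mathcal F=\{f^\phi_w:w\in\mathcal B\}$. With probability at least $1-\delta$,*
$$\epsilon_{gen}(\mathcal F)\le54\rho\sqrt{\frac{m\ln(14L)}{n}}+\sqrt{\frac{N\ln2+\ln(2/\delta)}{2n}}.$$

**Proof of Theorem 4:**

Step 1 (normalizing the difference). Let $w\in\mathcal B$. By Theorem 1, the pair $(w,w_0)$ has a certificate of value less than $\rho^2$. Mix it with a small amount of the strictly feasible certificate given in the supplement, and then raise $t$. This produces a certificate of value $\rho^2$ with positive definite blocks. By (3), the matrices
$$T_l=(Q^l)^{1/2}A_l(Q^{l-1})^{-1/2}$$
have norm at most 1.

Define $\Pi(T)_i=T_L[i_L,i_{L-1}]\cdots T_1[i_1,i_0]$. The square roots are block diagonal and cancel along each path. Thus (2) gives
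$$p(w)-p(w_0)=\rho\,\Pi(T).$$

Step 2 (covering path values). The map $\Pi$ is multilinear. It satisfies $\|\Pi(T)\|_{\rm sp}\le\prod_l\|T_l\|$, because in (5) layer $l$ multiplies the sum of squared norms by at most $\|T_l\|^2$.

The matrices $T_l$ have at most $4m$ entries in total. Choose an $\eta$-net inside each spectral unit ball, with $\eta=\varepsilon/(2L\rho)$. By the volume bound, the product of these nets can be taken to have at most $(1+2/\eta)^{4m}\le(5L\rho/\varepsilon)^{4m}$ points.

By telescoping over the layers, two networks assigned to the same point are within distance $2L\rho\eta=\varepsilon$. Keeping one network for each point that is used proves (a).

Step 3 (covering functions). By Theorem 2, the $2^N$ flips of these networks form an $\varepsilon$-cover of $\mathcal F$ in the supremum norm on the unit ball. Since $N\le m$, its size $\mathcal N(\varepsilon)$ satisfies
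$$\ln\mathcal N(\varepsilon)\le5m\ln(5L\rho/\varepsilon).$$
Theorem 2 also shows that $\mathcal F$ is the union of the $2^N$ classes
$$\mathcal F_\tau=\Big\{f\in\mathcal F:\sup_{\|x\|\le1}|f(x)-f^\phi_{\tau w_0}(x)|\le\rho\Big\}.$$

Step 4 (generalization). The Rademacher complexity $\mathcal R_n$, defined without absolute values, is unchanged when a fixed function is subtracted. Dudley's entropy bound and Jensen's inequality give
$$\mathcal R_n(\mathcal F_\tau)\le\frac{12}{\sqrt n}\int_0^\rho\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon\le12\rho\sqrt{\frac{5m\ln(5eL)}n}\le27\rho\sqrt{\frac{m\ln(14L)}n}.$$
Symmetrization, contraction and McDiarmid's inequality give
$$\epsilon_{gen}(\mathcal F_\tau)\le2\mathcal R_n(\mathcal F_\tau)+\sqrt{\ln(2/\delta')/(2n)}$$
with probability at least $1-\delta'$. Take $\delta'=2^{-N}\delta$ and a union bound over $\tau$. $\Box$

We make three comments on this theorem.

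(1) Nothing depends on $w_0$. Its weights may be very large and its basis paths may vanish.

(2) If the input and hidden widths are at least 2, then $m\le2r$, so the covering exponent is at most $8r$. No exponent below $r$ is possible, because the basis-path values of $\mathcal B$ contain an open subset of $\mathbb R^r$ and $\|q\|_\infty\le\|q\|_{\rm sp}$. In this sense the basis paths govern capacity at every location and scale, as Zheng et al. anticipated.

(3) The bound counts weights. Bounds based on $\ell_1$ path norms largely avoid this (Gonon et al. 2024; Lei and Xie 2026 for shallow networks near initialization). They remain preferable when paths cancel little.

### 3.5 Comparison with Earlier Bounds

**Proposition 2.** *For all networks $w,w'$,*
$$\Gamma(w,w')\le\sum_{l=1}^L\|W_l-W_l'\|\prod_{k<l}\|W_k\|\prod_{k>l}\|W'_k\|. \tag{12}$$
*If corresponding weights of $w$ and $w'$ have nonnegative products, then also*
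$$\Gamma(w,w')\le\|p(w)-p(w')\|_1. \tag{13}$$

The proof is in the supplement. Theorem 2 thus recovers both earlier bounds in Euclidean norms, without flips. Each of them can be arbitrarily looser than $\Gamma$.

For (12), take $W_l=\operatorname{diag}(1,\eta)$ and $W_l'=\operatorname{diag}(1,0)$ with $0<\eta<1$. The right side of (12) is $L\eta$, while (13) gives $\Gamma\le\eta^L$.

For (13), take scalar input and output and a width $H$ that is a power of two. Let $W_1$ and $W_L$ have all entries equal to $H^{-1/2}$, and let the other layers be orthogonal Hadamard matrices. Obtain $w'$ by halving $W_L$. Then $\|p(w)-p(w')\|_1=\frac12H^{L/2-1}$, while (12) gives $\Gamma\le\frac12$.

## 4 Aligning ReLU Networks by Spectral Path Norm

Program (3) has $3N+1$ variables and $L$ matrix inequalities, so the distance can be computed without listing paths.

**Algorithm 1: Align two networks and certify their gap**

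**Require:** networks $w,w'$ with the same architecture.

1. Form the joint matrices $A_1,\dots,A_L$.
2. Minimize $t$ subject to (3), stopping at a feasible point of the desired accuracy.
3. Set $\tau_j=-1$ if the off-diagonal entry of $Q_j$ is positive, and $\tau_j=1$ otherwise.

**Ensure:** $p(\tau w')=p(w')$ and $D(w,\tau w')\le\sqrt t$.

By Theorem 1, $\sqrt t$ approaches the spectral path distance as the accuracy improves.

Sometimes $w'$ must be left as it is, for example when it is a quantized copy of $w$. In that case, add the $N$ linear constraints that make the certificate aligned, and omit step 3. The program then computes $\Gamma(w,w')$. By Theorems 2 and 3, this value lies between $D(w,w')$ and $4^LD(w,w')$.

## 5 Conclusion

Up to neuron flips, a layered ReLU network depends on its path values with Lipschitz constant 1 in the spectral path norm. Among bounds that survive common deletions and flips of neurons, this is optimal up to a factor that depends only on depth. The same certificates bound the covering numbers of every ball in path space. Our results are theoretical, and we have not measured the norm on trained networks. Extensions to max-pooling and to alignment over neuron permutations remain open.

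## Supplementary Material

### Proof of Proposition 1

Give every neuron of hidden layer $l$ the block $s_l\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$. Choose $s_{L-1},\dots,s_1$ and then $t$ sufficiently large, in that order. All constraints, including alignment, then hold strictly. The objective is bounded below by zero. By Slater's theorem there is no duality gap, and the dual optimum is attained.

Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. With multipliers $Z^l\succeq0$ and $\mu_j\ge0$, the Lagrangian is
$$t+\sum_{l=1}^L\langle Z^{l-1},A_l^\top Q^lA_l-Q^{l-1}\rangle+\sum_j\mu_j\langle J,Q_j\rangle.$$
It can be rewritten as
$$\operatorname{tr}G^L+t(1-\operatorname{tr}Z^0)+\sum_{l=1}^{L-1}\sum_{j}\big\langle Q_j,\ G^l[j,j]+\mu_jJ-Z^l[j,j]\big\rangle.$$
Its infimum over $t$ and the symmetric matrices $Q_j$ is finite exactly when $\operatorname{tr}Z^0=1$ and (4) holds. In that case it equals $\operatorname{tr}G^L$. Dropping the alignment constraints removes the multipliers $\mu_j$. $\Box$

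### Proof of Proposition 2

**(1) Inequality (12).** Choose positive numbers $a_l\ge\|W_l\|$, $a'_l\ge\|W_l'\|$ and $b_l\ge\|W_l-W_l'\|$. With empty products equal to 1, put
$$s_l=a_1\cdots a_l,\qquad u_l=a'_{l+1}\cdots a'_L,\qquad e_0=0,\qquad e_l=a_l'e_{l-1}+b_ls_{l-1},\qquad B=e_L.$$
Define
$$F_l(z,z')=\frac{u_l}{e_l}\|z-z'\|^2+\frac{B-u_le_l}{s_l^2}\|z\|^2,$$
omitting the first term at $l=0$, where $z=z'$. The identity $u_le_l=u_{l-1}e_{l-1}+u_lb_ls_{l-1}$ shows that $u_le_l\le B$.

We have $\|W_lz-W_l'z'\|\le a_l'\|z-z'\|+b_l\|z\|$. The Cauchy–Schwarz inequality gives
$$\frac{\|W_lz-W_l'z'\|^2}{e_l}\le\frac{a_l'\|z-z'\|^2}{e_{l-1}}+\frac{b_l\|z\|^2}{s_{l-1}},$$
where the first term on the right is absent for $l=1$. Together with $\|W_lz\|\le a_l\|z\|$ and the identity above, this yields $F_l(W_lz,W_l'z')\le F_{l-1}(z,z')$.

The forms $BF_l$ are sums over neurons with nonpositive cross terms. They equal $B^2\|x\|^2$ at the input and $\|z-z'\|^2$ at the output. They therefore give an aligned certificate of value $B^2$. Letting $a_l,a_l',b_l$ decrease to the corresponding norms proves (12).

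**(2) Inequality (13).** Let $q=p(w)-p(w')$, fix $\eta>0$, and put $S=\sum_i(|q_i|+\eta)$. For a partial path $\pi$ from a neuron to an output, let $b_\pi$ and $b'_\pi$ be its weight products in the two networks. Let $\nu_\pi$ be the sum of $|q_i|+\eta$ over all full paths $i$ that end with $\pi$. At every neuron $j$, define
$$Q_j(y,y')=S\sum_{\pi\text{ starting at }j}\frac{(b_\pi y-b'_\pi y')^2}{\nu_\pi}.$$
The cross terms are nonpositive, because $b_\pi b_\pi'\ge0$.

Suppose that $\pi$ starts at neuron $j$ of layer $l$, and let $k\pi$ be its extension by neuron $k$ of layer $l-1$. Then
$$\nu_\pi=\sum_k\nu_{k\pi},\qquad b_\pi(W_lz)_j-b'_\pi(W_l'z')_j=\sum_k(b_{k\pi}z_k-b'_{k\pi}z'_k).$$
By the Cauchy–Schwarz inequality, the sum of the forms does not increase from layer $l-1$ to layer $l$.

At the output, this sum is at least $\|y-y'\|^2$, since $\nu_\pi\le S$. At the input, it equals
$$S\sum_i\frac{q_i^2\,x_{i_0}^2}{|q_i|+\eta}\le S^2\|x\|^2.$$
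The hidden forms are therefore an aligned certificate of value $S^2$. Letting $\eta\to0$ proves (13). $\Box$
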